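# Listing the Local Minima in the Cutting Angle Method with Nearly Linear Delay and Memory in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting angle method minimizes a max–min function of $K$ support vectors in $R^n$ by examining its local minima in the interior of the unit simplex. Batten and Beliakov (J. Global Optim. 24 (2002) 149) generate these minima from their predecessors, inserting one vector at a time and storing the current list. We prove a predecessor theorem of a different kind, which allows arbitrary ties between components. The local minima form a rooted tree of depth $O(n\log K)$, and the children of a node lie among $K(\log K)^{O(n)}$ candidates computed from that node and the support vectors alone. Consequently all local minima can be listed with both delay and memory $K(\log K)^{O(n)}$, or with delay $K^2(\log K)^{O(n)}$ and memory $O(n^2K)$. The power of $K$ does not depend on the dimension, and the memory does not depend on the number of minima.

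## 1. Introduction

The cutting angle method [1, 4, 18] replaces a global optimization problem by a sequence of auxiliary problems, each of which asks for the minimum of a saw-tooth function defined by $K$ support vectors in $R^n$. Batten and Beliakov [5] reduced the auxiliary problem to listing the local minima, and placed these minima on a rooted graph of predecessors (see also [8]). On a test function with up to 40 variables they observed running times of about $K^{2.5}$. The number $M$ of local minima can be of order $K^{\lfloor n/2\rfloor}$ [6], so the total time cannot always have a dimension-free exponent. The natural question is whether the time *per minimum* can, and whether the minima need to be stored at all.

The difficulty lies in ties, that is, in support vectors that share the value of a component. Without ties, one can pivot between the minima as between Scarf's primitive sets [6, 19], and Kaplan et al. [15] list them in time $(K+M)(\log K)^{O(n)}$. Ties arise from symmetry, from sampling on grids and from integer data. They are usual in the equivalent problems of computing local upper bounds in multiobjective optimization [16] and irreducible decompositions of monomial ideals [14].

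Insertion algorithms that handle ties are known [14, 16], but their intermediate lists can be much longer than the final one [20]. Breaking ties by perturbation has the same defect (Section 6). Bayer and Taylor [7] achieve polynomial memory by searching a larger set than the minima. The method of Fredman and Khachiyan [12] extends to our setting with total time $\mathrm{poly}(n,K+M)+(K+M)^{o(\log(K+M))}$ [10]. For Boolean vectors it has a space-efficient version [21], and its exponent was recently reduced [22]. None of these bounds gives a time per minimum that is polynomial in $K$ with a degree independent of $n$.

In this article we obtain such a bound for all inputs, and the degree is one. The *delay* of a listing algorithm is the longest time it spends before the first output, between two outputs, or after the last. We list the local minima with delay and memory $K(\log K)^{O(n)}$ (Theorem 2). We count comparisons of input numbers and arithmetic operations on integers of $O(n+\log K)$ bits as single steps, and each such number as one word of memory.

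The main ingredient is Theorem 1, which recovers each minimum from a single predecessor and $\log_2K+O(n\log\log K)$ further bits. Its proof combines dyadic grids, a weighting scheme and an averaging argument. The weights follow the "specialists" of Freund et al. [13]; multiplicative weights also appear in [22]. The implementation uses reverse search [3], dyadic range searching [9], and tables of projections like those in join algorithms [17].

## 2. The cutting angle method

Let $n\ge2$, let $S$ be the unit simplex, and let $e^1,\dots,e^n$ be the unit vectors. Vector inequalities and quotients are componentwise, and $x>y$ means that $x_i>y_i$ for every $i$.

Let $f$ be increasing, positively homogeneous of degree one, and positive on $S$. Its support vector at $x\in S$ is $l=f(x)/x$, with $l_i=\infty$ when $x_i=0$. The method starts with the *basis vectors* $l^1,\dots,l^n$, taken at the vertices of $S$. It then repeatedly adds the support vector at a minimizer of

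$$h_K(x)=\max_{k\le K}\ \min_{i}\ l^k_ix_i .$$

We assume only the following: $l^k\in(0,\infty]^n$, every $l^k$ has a finite component, and for $i\le n$ the only finite component of $l^i$ is the $i$th. A *local minimum* always means a local minimizer of $h_K$ in the relative interior $riS$.

Put

$$\Omega=\{u\in(0,\infty)^n:\ \text{there is no } k \text{ with } l^k>u\},\qquad d(u)=\Big(\sum_i 1/u_i\Big)^{-1}.$$

The minimal elements of $\Omega$ are the diagonals of the valid combinations of [5]. With ties, several combinations may share a diagonal, and we count it once. The following characterization is essentially that of [4, 18]. We include a proof to show that ties do no harm.

PROPOSITION 1. *The map $u\mapsto x(u)=d(u)/u$ is a bijection from the minimal elements of $\Omega$ onto the local minima. For minimal $u$ we have $h_K(x(u))=d(u)$.*

*Proof.* The set $\Omega$ is closed upwards. If $u\in\Omega$, then $u_i\ge l^i_i$. Rounding each $u_i$ down to the nearest $i$th component of a support vector keeps $u$ in $\Omega$. Hence $\Omega$ is a finite union of closed orthants whose apexes are its minimal elements.

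For $x\in riS$ and $s>0$, we have $h_K(x)\le s$ exactly when $s/x\in\Omega$. Thus the continuous map $u(x)=h_K(x)/x$ takes values in $\Omega$, and $d(u(x))=h_K(x)$. Also $h_K(x(u))\le d(u)$ for $u\in\Omega$, that is, $u(x(u))\le u$. Equality follows when $u$ is minimal.

Suppose that $u(x)$ is minimal. All nearby points of $\Omega$ dominate it, and $d$ is increasing, so $x$ is a local minimum. Suppose that $u(x)$ is not minimal. Then $\Omega$ contains points $u'\le u(x)$, $u'\ne u(x)$, arbitrarily close to $u(x)$. For these, $x(u')$ is close to $x$ and $h_K(x(u'))\le d(u')<h_K(x)$. ∎

## 3. Combinatorial formulation

We first replace components by their ranks. Put

$$H=\lceil\log_2K\rceil,\qquad \Lambda=H+1,\qquad G=\{0,1,\dots,2^H-1\}^n .$$

In complexity bounds, $\log K$ stands for $\Lambda$.

Let $\theta_{i,0}<\theta_{i,1}<\cdots$ be the distinct finite $i$th components of the support vectors. To a support vector $l$ associate the integer vector $a$ with $a_i=k-1$ if $l_i=\theta_{i,k}$, and $a_i=2^H-1$ if $l_i=\infty$. Let $A$ consist of those vectors $a$ that have no negative component. Define

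$$D=\{p\in G:\ p\le a\text{ for some }a\in A\},\qquad B=\{\text{minimal elements of }G\setminus D\}.$$

When all $\theta_{i,p_i}$ exist, the inequality $l>(\theta_{i,p_i})_i$ is equivalent to $p\le a$. If $p\in B$ and $p_i>0$, then $p_i=a_i+1$ for some $a\in A$, so $\theta_{i,p_i}$ exists. Therefore $p\mapsto(\theta_{i,p_i})_i$ is a bijection from $B$ onto the minimal elements of $\Omega$.

Our task is to list $B$. If $A$ is empty, then $B=\{0\}$. From now on $A$ is any subset of $G$ with $1\le|A|\le K$. In particular $0\notin B$.

*Grids and seeds.* For $\lambda\in\{0,\dots,H\}^n$ put

$$s_i=2^{H-\lambda_i},\qquad |\lambda|=\sum_i\lambda_i,\qquad I(\lambda)=\{i:\lambda_i>0\}.$$

Let $G_\lambda$ be the set of $p\in G$ such that $s_i$ divides $p_i$ for all $i$. We write $\lfloor y\rfloor_\lambda$ and $\lceil y\rceil_\lambda$ for the vectors obtained by rounding each $y_i$ down or up to a multiple of $s_i$.

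Every $p\in G$ lies in a coarsest grid, whose index we denote by $\lambda(p)$. For $\lambda=\lambda(p)$, the component $p_i$ is an odd multiple of $s_i$ when $i\in I(\lambda)$, and is zero otherwise.

Given $q\in G_\lambda\setminus D$, lower its components in the order $1,\dots,n$, each as far as possible without leaving $G_\lambda\setminus D$. The result $\mu_\lambda(q)$ is a minimal element of $G_\lambda\setminus D$. For the finest grid $G$ we write $\mu(q)$, so that $\mu(q)\in B$.

Call $p$ *primitive* if it is a minimal element of $G_{\lambda(p)}\setminus D$. A minimal element of any $G_\lambda\setminus D$ is primitive. If $p$ is primitive and $b=\mu(p)$, then

$$p=\lceil b\rceil_{\lambda(p)},\tag{1}$$

because the right-hand side lies between $b$ and $p$ and belongs to $G_{\lambda(p)}\setminus D$.

For $b\in B$ consider the primitive points $p$ with $\mu(p)=b$. The point $b$ itself is one of them. The *seed* of $b$ is the one with the least $|\lambda(p)|$, ties being resolved by the lexicographic order of $\lambda(p)$. By (1) it is unique. The *rank* $\rho(b)$ is the value of $|\lambda(p)|$ at the seed. Thus $1\le\rho(b)\le nH$. We put $\rho(0)=0$.

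*Costs.* Fix $\lambda\ne0$, and let $X_\lambda$ be the family, counted with multiplicity, of the at most $nK$ vectors

$$\lfloor a\rfloor_\lambda+s_ie^i,\qquad a\in A,\quad i\in I(\lambda).$$

A sequence $(p_1,\dots,p_t)$, $t\le n$, is *admissible* if each $p_i$ is the $i$th component of some member of $X_\lambda$.

Along an admissible sequence we define integer weights on $X_\lambda$, starting from $W_1(x)=1$. Given $W_t$, put

$$T_t=\sum_xW_t(x),\qquad w_t(v)=\sum_{x:\,x_t=v}W_t(x),$$

and then

$$c_t=\Big\lfloor\log_2\frac{T_t}{w_t(p_t)}\Big\rfloor,\qquad W_{t+1}(x)=W_t(x)\big(1+2^{c_t}[x_t=p_t]\big).\tag{2}$$

Here a bracket equals 1 if the statement in it holds, and 0 otherwise. The *cost* $c_t$ is a nonnegative integer that depends only on $A$, $\lambda$ and $p_1,\dots,p_t$. We write $c(J)=\sum_{t\in J}c_t$ and

$$\alpha=n+\lceil\log_2(nK)\rceil .$$

Fix also $J\subseteq I(\lambda)$ and $y\in G$. The *budget* of an admissible sequence of length $t$ is

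$$g=\alpha-c(J\cap\{1,\dots,t\}).$$

The sequence is *live* if $g\ge0$ and it agrees with $\lceil y\rceil_\lambda$ in all its positions outside $J$. Every prefix of a live sequence is live. Let $C(\lambda,J,y)$ be the set of live sequences of length $n$.

LEMMA 1.

(a) *If $p$ is admissible of length $n$ and $x\in X_\lambda$, then $c(\{t:x_t=p_t\})\le\alpha$.*

(b) *For each $t\le n$, the sum of $2^g$ over the live sequences of length $t$ is at most $2^{n+\alpha}$. In particular, there are at most $2^{n+\alpha}$ such sequences.*

*Proof.* By (2), $T_{t+1}=T_t+2^{c_t}w_t(p_t)\le2T_t$. Hence

$$2^{c(\{t:\,x_t=p_t\})}\le W_{n+1}(x)\le T_{n+1}\le2^nnK\le2^\alpha,$$

which proves (a).

For (b), the empty sequence has $2^g=2^\alpha$. At a position $t\notin J$ a sequence has at most one live extension, with the same budget. At a position $t\in J$ the extension by $v$ multiplies $2^g$ by $2^{-c_t}<2w_t(v)/T_t$, and these factors sum to at most 2. So the sum at most doubles at each position. ∎

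We can now state the predecessor theorem.

THEOREM 1. *Let $b\in B$ have seed $p$, and let $\lambda=\lambda(p)$. There exist $b'\in B\cup\{0\}$ and $J\subseteq I(\lambda)$ such that*

$$\rho(b')<\rho(b)\qquad\text{and}\qquad p\in C(\lambda,J,b').$$

*Proof.* Write $I=I(\lambda)$. This set is not empty, since $0\in D$.

Let $i\in I$. Since $p$ is primitive, some $a^i\in A$ satisfies $a^i\ge p-s_ie^i$. Since $p\notin D$, we have $p_i-s_i\le a^i_i<p_i$. Hence the vector

$$x^i=\lfloor a^i\rfloor_\lambda+s_ie^i\in X_\lambda$$

has $x^i_i=p_i$. For $t\notin I$, both $p$ and all members of $X_\lambda$ have $t$th component zero. Thus $p$ is admissible and its costs are defined.

Next we construct one possible predecessor $b^j$ for each $j\in I$. If $p_j+s_j=2^H$, put $b^j=0$. Otherwise $p+s_je^j$ belongs to $G_{\lambda-e^j}\setminus D$, because $p_j$ is an odd multiple of $s_j$. In that case put

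$$p'=\mu_{\lambda-e^j}(p+s_je^j),\qquad b^j=\mu(p').$$

The point $p'$ is primitive and $|\lambda(p')|\le|\lambda|-1$. In both cases, therefore,

$$\rho(b^j)<\rho(b),\qquad b^j\le p+s_je^j .$$

Let $J_j$ be the set of positions in which $\lceil b^j\rceil_\lambda$ differs from $p$. Both vectors vanish outside $I$, so $J_j\subseteq I$. We claim that

$$i\in J_j\quad\Longrightarrow\quad x^i_j=p_j .\tag{3}$$

For $i=j$ this was shown above. Let $i\ne j$. Then $a^i_j\ge p_j$, and it suffices to prove that $a^i_j<p_j+s_j$. This is clear if $p_j+s_j=2^H$, so assume otherwise, in which case $b^j\notin D$.

We have $b^j_i\le p_i$, and $b^j_i$ does not round up to $p_i$. Hence $b^j_i\le p_i-s_i\le a^i_i$. For $t\ne i,j$ we have $b^j_t\le p_t\le a^i_t$. Since $b^j\not\le a^i$, the remaining component must satisfy

$$a^i_j<b^j_j\le p_j+s_j .$$

This proves (3).

Finally we average over $j$, using the costs themselves as coefficients. By (3), and by Lemma 1(a) applied to each $x^i$,

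$$\sum_{j\in I}c_j\,c(J_j)=\sum_{i\in I}c_i\sum_{j\in I:\ i\in J_j}c_j\ \le\ \sum_{i\in I}c_i\,c(\{j:x^i_j=p_j\})\ \le\ \alpha\sum_{i\in I}c_i .$$

If $c(I)>0$, it follows that $c(J_j)\le\alpha$ for some $j\in I$. If $c(I)=0$, this holds for every $j\in I$. For such a $j$ we have $p\in C(\lambda,J_j,b^j)$. ∎

## 4. Discussion

A predecessor in [5] is a minimum for fewer support vectors, and it differs from its successor in one row. Our predecessor is a minimum for the *same* support vectors, so no intermediate family is involved. In exchange, it may differ from its successor in many components.

Choosing each of these components separately would cost a power of $K$ that grows with $n$. Implication (3) avoids this. Whenever $b^j$ fails to supply the $i$th component of the seed, $a^i$ supplies the $j$th. By Lemma 1(a), the components supplied by one support vector have total cost at most $\alpha$. The averaging step transfers this bound to the components missed by one predecessor.

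In the proof of Theorem 1, take the least $j\in I$ with $c(J_j)\le\alpha$. Define the *parent* of $b$ as $\pi(b)=b^j$, and its *label* as the triple $(\lambda,J_j,p)$. Neither depends on the choice of the vectors $a^i$. The label determines $b$, since $b=\mu(p)$.

COROLLARY 1. *The arcs $(\pi(b),b)$ form a tree on $B\cup\{0\}$ with root $0$ and depth at most $nH$. Every node $y$ has at most $2nK(8\Lambda)^n$ children, and each of them is of the form $\mu(p)$ with $p\in C(\lambda,J,y)$ for some $\lambda$ and $J$.*

*Proof.* The rank decreases from a node to its parent. There are at most $\Lambda^n2^n$ pairs $(\lambda,J)$. By Lemma 1(b), each contributes at most $2^{n+\alpha}\le2\cdot4^nnK$ points. ∎

The sets $C(\lambda,J,y)$ do not involve any minimum other than $y$. This is what makes it unnecessary to store the list, and it also allows different subtrees to be explored independently.

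## 5. Fast algorithm

We traverse the tree by reverse search [3]. Order the triples $(\lambda,J,p)$ lexicographically, and let $*$ precede all of them.

ALGORITHM 1.

*Step 0. (Initialisation)*

(a) Compute $A$. If it is empty, output $0$ and stop.

(b) Set $y=0$ and $\tau=*$.

*Step 1.*

(a) Generate all triples $(\lambda,J,p)$ with $\lambda\ne0$, $J\subseteq I(\lambda)$ and $p\in C(\lambda,J,y)$.

(b) Accept a triple if $p\in G\setminus D$ and the point $\mu(p)$ has parent $y$ and this triple as its label.

(c) Keep only the least accepted triple that comes after $\tau$.

*Step 2.* If a triple $(\lambda,J,p)$ was kept, set $y=\mu(p)$ and $\tau=*$, output $y$, and go to Step 1.

*Step 3.* If $y=0$, stop. Otherwise set $\tau$ to the label of $y$, replace $y$ by $\pi(y)$, and go to Step 1.

THEOREM 2. *For any $K$ support vectors in $R^n$ as in Section 2, with arbitrary ties, Algorithm 1 lists every local minimum exactly once. It can be implemented with either*

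(i) *delay $K(\log K)^{O(n)}$ and memory $K(\log K)^{O(n)}$, or*

(ii) *delay $K^2(\log K)^{O(n)}$ and memory $O(n^2K)$.*

*Proof.* By Theorem 1, the accepted triples are exactly the labels of the children of $y$. The algorithm is therefore a depth-first traversal of the tree, which outputs each element of $B$ on its first visit. By Corollary 1, Step 1 is executed at most $nH+1$ times before the next output or termination. It remains to bound one execution of Step 1 and one computation of a parent and label. Note that factors $2^{O(n)}$ are absorbed by $\Lambda^{O(n)}$.

A descent $\mu_\lambda$ takes $O(n\Lambda)$ tests of membership in $D$, by binary search. By (1), the seed of $b$ is found by trying the $\Lambda^n$ points $\lceil b\rceil_\lambda$. Each try takes at most $n+1$ tests and one descent. The points $b^j$ take at most $2n$ more descents. Thus a parent and label require $\Lambda^{O(n)}$ membership tests and the costs of one sequence.

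We generate $C(\lambda,J,y)$ by a depth-first search through the live sequences. By Lemma 1(b), Step 1 visits $K\Lambda^{O(n)}$ sequences in total.

*Implementation (ii).* A membership test scans $A$ in time $O(nK)$. We keep the weights $W_t$ and sums $w_t$ along the current sequence, which takes $O(n^2K)$ words, and we compute entries of $X_\lambda$ from $A$ when needed. All weights are at most $2^\alpha$. Extending a sequence and finding all its live extensions takes time $O(nK)$. Hence Step 1 takes time $K^2\Lambda^{O(n)}$.

*Implementation (i).* In Step 0 we build the following sorted tables for every $\lambda$:

1. The vectors $\lfloor a\rfloor_\lambda$, $a\in A$.
2. For every $R\subseteq\{1,\dots,n\}$, the projections $z$ of $X_\lambda$ onto $R$, with their multiplicities $\nu_R(z)$.
3. For every $t$, every $R\subseteq\{1,\dots,t-1\}$ and every projection $z$ onto $R$, the values $v$ with $\nu_{R\cup\{t\}}(z,v)>0$, in decreasing order of this multiplicity.

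These tables take time and memory $K\Lambda^{O(n)}$.

The set $\{p_i,\dots,2^H-1\}$ is a union of at most $\Lambda$ dyadic intervals. So the box $\{a\in G:a\ge p\}$ is a union of at most $\Lambda^n$ cells of the grids $G_\lambda$. A cell meets $A$ exactly when its lower corner occurs in the corresponding Table 1. A membership test therefore takes time $\Lambda^{O(n)}$.

Expanding the product in (2) gives

$$w_t(v)=\sum_{R\subseteq\{1,\dots,t-1\}}2^{c(R)}\,\nu_{R\cup\{t\}}(p_R,v),\qquad T_t=\sum_{R\subseteq\{1,\dots,t-1\}}2^{c(R)}\,\nu_R(p_R),\tag{4}$$

where $p_R$ is the projection of $p$ onto $R$. With Table 2, each cost is computed in time $\Lambda^{O(n)}$. The same bound follows for a parent and label, and for extending a sequence at a position outside $J$.

Now consider a live sequence of length $t-1$ with budget $g$, where $t\in J$. Its extension by $v$ is live exactly when $w_t(v)>T_t/2^{g+1}$. The first sum in (4) has at most $2^{n-1}$ terms, so in that case some $R$ satisfies

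$$2^{c(R)}\,\nu_{R\cup\{t\}}(p_R,v)>T_t/2^{g+n}.\tag{5}$$

The left-hand sides of (5), taken over all pairs $(R,v)$, add up to $T_t$. Hence fewer than $2^{g+n}$ pairs satisfy (5). We read them from the beginnings of the lists in Table 3, remove repeated values of $v$, and test each value by (4). This takes time $2^g\Lambda^{O(n)}$.

By Lemma 1(b), the sum of $2^g$ over all live sequences is at most $(n+1)2^{n+\alpha}$. Summing over $\lambda$ and $J$, we find that Step 1 takes time $K\Lambda^{O(n)}$, and therefore no more memory than that. ∎

For $0<\varepsilon\le1$ we have $\Lambda^{O(n)}\le(n/\varepsilon)^{O(n)}K^\varepsilon$. Thus the delay in (i) is at most $(n/\varepsilon)^{O(n)}K^{1+\varepsilon}$. Version (ii) has polynomial delay and polynomial memory whenever $n=O(\log K/\log\log K)$. Since only the integer formulation was used, the same bounds hold for listing local upper bounds and for dualization over a product of $n$ chains.

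The update of [5] can also be carried out without a stored list.

COROLLARY 2. *Suppose that a non-basis support vector is added or deleted, and that $\Delta$ local minima appear or disappear as a result. These minima can be listed from the support vectors alone, in time $(1+\Delta)K(\log K)^{O(n)}$ and memory $K(\log K)^{O(n)}$.*

*Proof.* Take ranks in the larger family. Let $A$, $D$ and $B$ refer to the smaller family, and let $a$ represent the extra vector. If $a$ has a negative component, nothing changes. Otherwise the minima that belong only to the smaller family are the $b\in B$ with $b\le a$.

In each $a'\in A$, replace every component $a'_i\ge a_i$ by $2^H-1$. A point $p\in G$ lies below a modified vector exactly when $\min(p,a)\in D$. Hence Algorithm 1, applied to the modified vectors, lists exactly the $b\in B$ with $b\le a$.

Let $p$ be a minimum only of the larger family. Then $p-e^i\notin D$ for some $i$ with $p_i>0$, and so $p-e^i\le a$. Thus $p_i=a_i+1$, and $p_j\le a_j$ for $j\ne i$. For $j\ne i$ with $p_j>0$, the point $p-e^j$ is not below $a$, so it lies in $D$. Lowering $p_i$ as far as possible outside $D$ therefore gives a point $b\in B$ with $b\le a$. The pair $(b,i)$ is determined by $p$.

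As in [5], it now suffices to take each listed $b$ and each $i$, replace $b_i$ by $a_i+1$, and test the result for minimality in the larger family. ∎

## 6. Examples

We give two families of examples. For a finite set $A$ of nonnegative integer vectors, take the basis vectors with $l^i_i=1$ and the vectors $a+(2,\dots,2)$, $a\in A$. Up to a shift, the local minima are the minimal nonnegative integer vectors that lie below no member of $A$.

In both examples the coordinates are grouped in pairs, and the components of the members of $A$ are at most $q+1$, where $q\ge1$. Call a pair *low*, *exact* or *high* according as its sum is less than, equal to, or greater than $q$. The $n$ vectors $(q+2)e^i$ are minima, and all other minima lie in $\{0,\dots,q+1\}^n$.

EXAMPLE 1. This example shows that neither insertion nor perturbation can give a dimension-free exponent. It adapts the products of sums of polytopes in [2, 11].

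Fix $r\ge2$. Let $F$ consist of the $r(q+1)$ vectors with $r$ pairs in which one pair is exact and all other components equal $q+1$. Inside the box, a point lies below no member of $F$ exactly when all its pairs are high. There are $(q+2)^r$ minimal such points.

Let $A=F^r$, so that $n=2r^2$. Then

$$K=n+(r(q+1))^r,\qquad M=n+r(q+2)^r .$$

A point lies below a given $\phi\in F$ and below no other member exactly when it shares the exact pair of $\phi$ and its other pairs are high and inside the box. There are $(q+2)^{r-1}$ minimal such points. Taking products, we see that deleting *any* member of $A$ leaves at least

$$(q+2)^{r(r-1)}\ \ge\ \gamma_r\,(K+M)^{\sqrt{n/2}-1}\tag{6}$$

minima, where $\gamma_r>0$ depends only on $r$. An algorithm that inserts the non-basis vectors one at a time holds this many minima before its last insertion, whatever the order.

Now break all ties by changing the components of the non-basis vectors by less than $1/4$. Delete the non-basis vector $l$ with the least first component.

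The reduced perturbed family has at least as many minima as in (6). Indeed, if $u$ is a minimum of the reduced unperturbed family, then the perturbed one has a minimum $u'\le u+\frac14(1,\dots,1)$. Rounding $u'+\frac14(1,\dots,1)$ down to integers gives a point of the unperturbed $\Omega$ below $u$, and hence gives $u$.

Restoring $l$ does not decrease the number of minima, by an argument used for generic ideals in [14]. A destroyed minimum $u'<l$ must have $u'_1=1$. It is replaced by the new minimum $(l_1,u'_2,\dots,u'_n)$, because every other vector except $l^1$ has first component greater than $l_1$. So every such perturbation has at least as many minima as in (6). On the same input, Algorithm 1 takes total time $KM(\log K)^{O(n)}$.

EXAMPLE 2. This example indicates why ties may force a delay greater than polylogarithmic. Take a tripartite graph with $\Theta$ triangles whose parts are copies of $\{0,\dots,q\}^r$, each of size $V=(q+1)^r$. Use three blocks of $r$ pairs, so that $n=6r$. Encode a vertex $z$ in its block by the exact pairs $(z_i,q-z_i)$.

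Let $A$ consist of the vectors in which one block is identically $q+1$ and the other two blocks either

- encode two nonadjacent vertices, or
- encode any two vertices, with one positive component then lowered by 1.

For fixed $r$ we have $K=O(V^2)$. A point of the box lies below a member of $A$ exactly when some two blocks contain no high pair and do not encode an edge. Every minimum in the box is therefore of one of three types:

1. two pairs of sum $q+1$ in different blocks, and zeros elsewhere;
2. one pair of sum $q+1$, zeros in the rest of its block, and an edge in the other two blocks;
3. a triangle.

Every triangle occurs, and $M=\Theta+O(V^{2+1/r})$. Consequently, a total time of $(K+M)^{1+o(1)}$ in every fixed dimension, which is available without ties, would list the triangles of a graph in time $O((V^2+\Theta)^{1+\varepsilon})$ for every $\varepsilon>0$. We know of no algorithm that does this.

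## 7. Conclusion

The local minima of the saw-tooth function lie on a shallow rooted tree that can be traversed using only the support vectors and the current node, whatever ties are present. In every fixed dimension this gives nearly linear delay and nearly linear memory. In particular, the least of the $M$ local minima can be found in time $KM(\log K)^{O(n)}$ without storing the others.

The result is asymptotic. The factor $(\log K)^{O(n)}$ is large, and we have made no numerical experiments. We have not proved that the factor $K$ in the delay is necessary, and we do not know whether the logarithmic factor can be replaced by $2^{O(n)}$.
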